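# Exact Penalty Functions in Few Variables for Zero-one Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many variables an exact penalty term has to involve. We consider reformulations of the zero-one quadratic problem in $n$ variables that consist of a polyhedral relaxation of polynomial size, in any lifted space, and a penalty term in $d$ variables, both independent of the normalized objective. First, we prove that, for $2\le d=o(n)$ and penalized variables scaled to $[0,1]$, the least Lipschitz constant of an exact penalty term is $4^{(1+o(1))n/(d-1)}$. Then, we prove that a term whose zeros are the integer points of a box needs $d\ge(1-o(1))n$, however large the box and the penalty parameter are. The same proof shows that a mixed-integer linear formulation of the cut polytope of polynomial size needs $(1-o(1))n$ integer variables. This is asymptotically exact and improves the known bound $\Omega(n/\log n)$. No complexity assumption is used.

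**Keywords** zero-one quadratic programming, exact penalty functions, mixed-integer extended formulations, cut polytope.

## 1 Introduction

A classical way to attack a discrete optimization problem is to drop the integrality constraints and to charge their violation in the objective. Raghavachari [14] showed that, for zero-one linear problems, a large enough concave quadratic charge leaves the minimum points unchanged. In [6], this was extended to nonlinear problems, and further penalty terms were studied in [15]. Lucidi and Rinaldi [11] proved exactness for a wide class of terms. They also proposed to penalize a general integer variable directly, instead of replacing it by many binary ones.

The difficulty of the resulting continuous problem depends on two quantities. One is the number $d$ of variables in the nonconvex term, since global optimization methods need to branch only on these (see e.g. [8]). The other is the size of the penalty parameter. The formulations of [6, 11, 14, 15] penalize every variable. At the other extreme, Pardalos and Vavasis [13] encoded an NP-hard problem with a single concave square and exponentially large coefficients. It is natural to ask what can be achieved in between, and whether general integer variables allow one to reduce $d$.

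The second question has been studied for mixed-integer linear formulations. A parity argument settles it if every mixed-integer point must project to a feasible solution [10]. Exactness only requires these points to project into the convex hull of the solutions, and then the question is much harder. The first bounds of this kind are in [7]. Cevallos, Weltge and Zenklusen [4] proved that formulations of subexponential size for the cut, matching and traveling salesman polytopes on $n$ nodes need $\Omega(n/\log n)$ integer variables (see also [17]). To our knowledge, this is the best published bound for the cut polytope. It leaves open whether one general integer variable can do the work of $\log n$ binary ones.

In this work, we answer both questions for zero-one quadratic programming, with the exact leading constants. We allow any polyhedral relaxation of polynomial size and any penalty term, provided that they do not depend on the objective.

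- For $2\le d=o(n)$, the least penalty parameter, measured by a normalized Lipschitz constant, is $4^{(1+o(1))n/(d-1)}$.
- If the penalized variables are forced into sets of consecutive integers, then $d\ge(1-o(1))n$ for every value of the parameter.

As in [4, 7], the lower bounds are reduced to a known bound for linear programs, in our case that of [9]. Those papers cover the formulation by many slices. We show instead that a single slice, on which all the penalized variables are fixed, already approximates a smaller Max-Cut problem. We do not treat semidefinite relaxations, and the bound of [4] applies to larger sizes and to more polytopes than ours.

In Section 2, we describe the formulations and state a general result on polyhedral relaxations. In Section 3, we use it to determine the trade-off between $d$ and the penalty parameter. In Section 4, we use it to prove the bound for general integer variables, and we show that this bound fails for non-uniform domains.

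## 2 A General Result on Polyhedral Relaxations

Let $H_n=\{-1,1\}^n$, and let $E_n$ be the set of pairs of indices in $\{1,\dots,n\}$. For $x\in H_n$, let $[x]\in R^{E_n}$ have the entries $x_ix_j$. We consider the problem

$$v(c)=\min_{x\in H_n}\ \langle c,[x]\rangle,\qquad \|c\|_1\le1. \tag{1}$$

Up to scaling and an additive constant, every unconstrained zero-one quadratic problem in $n-1$ variables has this form. The set $C_n=\operatorname{conv}\{[x]:x\in H_n\}$ is an affine copy of the cut polytope. We write $\mathbf 1$ for the all-ones vector, and logarithms are in base 2.

A set has *size* at most $m$ if it is an affine image of a polyhedron described by linear equations and at most $m$ linear inequalities. A *penalty formulation* of size $m$ with $d$ penalized variables is a problem

$$\min_{y\in Q}\ \langle c,\pi(y)\rangle+\psi(\sigma(y)), \tag{2}$$

where $Q$ is a polyhedron of size at most $m$, the maps $\pi:Q\to R^{E_n}$ and $\sigma:Q\to R^d$ are affine, and $\psi$ is a real function. None of $Q,\pi,\sigma,\psi$ depends on $c$. The formulation is *exact* if the following conditions hold:

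(i) for every $x\in H_n$ there is $y^x\in Q$ with $\pi(y^x)=[x]$ and $\psi(\sigma(y^x))=0$;

(ii) $\langle c,\pi(y)\rangle+\psi(\sigma(y))\ge v(c)$ for all $y\in Q$ and all $c$ with $\|c\|_1\le1$.

Both conditions hold if, for every $c$, Problems (1) and (2) have the same optimal value and, through $\pi$, the same minimum points.

We use two known results. The first says that small linear programs for Max-Cut have integrality gap close to 2.

**Fact 1** (Kothari, Meka and Raghavendra [9]) *For every $\gamma<2$ there are $\delta>0$ and $s_0$ with the following property. Let $s\ge s_0$, and let $P\subset R^{E_s}$ have size at most $m$ and contain $C_s$. If $1-\langle c,X\rangle\le\gamma(1-v(c))$ for all $X\in P$ and all $c\ge0$ with $\|c\|_1=1$, then $m\ge2^{s^\delta}$.*

A set $A\subset H_n$ *shatters* an index set $I$ if its projection on the coordinates in $I$ is all of $\{-1,1\}^I$.

**Fact 2** (Sauer [16], Shelah [18]) *If $|A|>\sum_{i<t}\binom ni$, then $A$ shatters a set of $t$ indices.*

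The next theorem puts Fact 1 in the form needed in both of the following sections.

**Theorem 1** *For every $\tau\in(0,1]$ there is $\kappa\ge1$ with the following property. Let $s\ge2$, and let $P\subset R^{E_s}$ have size at most $m$. Assume that*

*a) $\langle c,Y\rangle\ge v(c)-\tau/4$ for all $Y\in P$ and all $c\ge0$ with $\|c\|_1=1$;*

*b) for every $u\in H_s$ there is $Y\in P$ with $Y\le\tau[u]+(\tau/4)\mathbf 1$.*

*Then $s\le\kappa\,(\log(m+2))^\kappa$.*

**Proof.** Consider the set

$$P'=\{X\in[-1,1]^{E_s}:\ \tau X+(\tau/4)\mathbf 1\ge Y\text{ for some }Y\in P\}.$$

It has size at most $m+2s^2$, and it contains $C_s$ by b). Let $c\ge0$ with $\|c\|_1=1$, and let $X\in P'$. We have $v(c)\le0$, because $\langle c,[u]\rangle$ has mean zero on $H_s$. We distinguish two cases.

1. $v(c)\ge-\tau/4$. By a), $\langle c,X\rangle\ge v(c)/\tau-1/2\ge-3/4$. Hence $1-\langle c,X\rangle\le\frac74(1-v(c))$.

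2. $v(c)<-\tau/4$. Then $1-\langle c,X\rangle\le2\le\frac{2}{1+\tau/4}(1-v(c))$.

Thus Fact 1 applies to $P'$ with a value $\gamma<2$ that depends only on $\tau$. Either $s<s_0$ or $m+2s^2\ge2^{s^\delta}$, and the claim follows. □

## 3 Penalty Functions in Few Variables for Zero-one Programming Problems

We say that formulation (2) has *weight* at most $\Lambda$ if $\sigma(Q)\subset[0,1]^d$ and

$$|\psi(z)-\psi(z')|\le\Lambda\|z-z'\|_\infty\qquad\forall\,z,z'\in[0,1]^d.$$

For example, a term $\frac1\varepsilon\sum_j\psi_j(z_j)$ with 1-Lipschitz functions $\psi_j$ has weight at most $d/\varepsilon$. We do not require $\psi$ to be separable, concave or smooth.

We first give a construction. The idea of packing many binary variables into one square is from [13]. The recursion is a variant of the folding used in [3].

**Proposition 1** *For $2\le d\le n$, Problem (1) has an exact formulation of size $2n^2+2n$, with $d$ penalized variables and weight at most*

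$$3840\,\frac nd\,4^{n/(d-1)}.$$

*Every minimum point $y$ of this formulation has $\pi(y)=[x]$ for a minimum point $x$ of (1).*

**Proof.** Set

$$G=\max\{1,\lfloor d^2/(2n)\rfloor\},\qquad k=d-G,\qquad b=\lceil n/k\rceil,\qquad g=\lceil k/G\rceil .$$

Note that $G\le d/2\le k$. We split the variables $x\in[-1,1]^n$ into $k$ blocks of at most $b$ variables, and the blocks into $G$ groups of at most $g$ blocks.

Consider one block, say $x_1,\dots,x_l$. We introduce variables $a_1,\dots,a_l$, write $a_0=0$ and $r_i=2^{i-1}+a_{i-1}$, and impose

$$r_i-a_i\ge1-x_i,\qquad r_i+a_i\ge1+x_i,\qquad i=1,\dots,l. \tag{3}$$

By induction, $|a_i|\le r_i\le2^i-1$. Let $A=a_l$ and

$$T=\sum_{i=1}^l(4^{i-1}+2^ia_{i-1})=\sum_{i=1}^l(r_i^2-a_{i-1}^2).$$

The function $T$ is affine. Multiplying the two inequalities in (3), we obtain

$$T-A^2=\sum_{i=1}^l(r_i^2-a_i^2)\ge\sum_{i=1}^l(1-x_i^2). \tag{4}$$

In particular, $0\le T\le2\cdot4^b$. If the block is binary, the choice $a_i=x_ir_i$ satisfies (3), since $r_i\ge1$, and it gives $T=A^2$.

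For each pair $\{i,j\}$ we add a variable $X_{ij}$ and the four inequalities

$$1+\alpha x_i+\beta x_j+\alpha\beta X_{ij}\ge0,\qquad\alpha,\beta\in\{-1,1\}. \tag{5}$$

This defines $Q$, which has $2n^2+2n$ inequalities. We set $\pi(y)=X$.

The penalized variables are $z_j=(1+2^{-b}A_j)/2$ for each block $j$, and $t_\Gamma=\sum_{j\in\Gamma}T_j/(2g4^b)$ for each group $\Gamma$. There are $d$ of them, and they lie in $[0,1]$. We set

$$\psi(z,t)=2\cdot4^b\max_\Gamma\Big\{2g\,t_\Gamma-\sum_{j\in\Gamma}(2z_j-1)^2\Big\}.$$

This function has Lipschitz constant at most $12g4^b$. On $Q$ it equals $2\max_\Gamma\sum_{j\in\Gamma}(T_j-A_j^2)$, so (i) holds.

Let $\omega=\max_i(1-x_i^2)$. By (4), $\psi\ge2\omega$ on $Q$. Using (5) for $(\alpha,\beta)$ and for $(-\alpha,-\beta)$, we get

$$\alpha\beta(x_ix_j-X_{ij})\le\min\{(1+\alpha x_i)(1+\beta x_j),\ (1-\alpha x_i)(1-\beta x_j)\}\le\omega,$$

where the minimum is bounded by the geometric mean. Hence $|X_{ij}-x_ix_j|\le\omega$. A multilinear function attains its minimum over a box at a vertex, so

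$$\langle c,X\rangle+\psi\ge\sum_{i<j}c_{ij}x_ix_j+\omega\ge v(c)+\omega .$$

This proves (ii). It also shows that $\omega=0$ and $X=[x]$ at every minimum point, with $x$ optimal for (1).

Finally, $G\ge d^2/(4n)$ gives $g\le5n/d$. Moreover,

$$\frac nk-\frac n{d-1}=\frac{n(G-1)}{k(d-1)}\le2,$$

so $b\le n/(d-1)+3$. The bound on the weight follows. □

We now show that no penalty term improves the base 4. We use the following covering theorem.

**Fact 3** (Arya, da Fonseca and Mount [1]) *There is an absolute constant $C$ with the following property. Let $d\ge2$ and $0<\varepsilon\le1$, and let $K\subset R^d$ be a convex body with centroid at the origin. Then $K$ can be covered by at most $C^d\varepsilon^{-(d-1)/2}$ centrally symmetric convex bodies, each of which lies in $(1+\varepsilon)K$ after dilation by the factor 2 about its center.*

The factor 2 can be replaced by 17 if $C$ is multiplied by 35. Indeed, a symmetric body $S$ is covered by $35^d$ translates of $S/17$ with centers in $S$. The statement also extends to compact convex sets $K$ of lower dimension, by covering the product of $K$ with a cube and projecting.

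**Theorem 2** *There are absolute constants $c_0,\kappa>0$ such that every exact formulation (2) of size $m$, with $d\ge2$ penalized variables and weight at most $\Lambda$, satisfies*

$$1+\Lambda\ge c_0\,4^{(n-\eta)/(d-1)},\qquad\eta=\kappa\,(\log(m+2))^\kappa\log(n+1). \tag{6}$$

**Proof.** Let $z_x=\sigma(y^x)$, let $K\subset[0,1]^d$ be the convex hull of these points, and let $o$ be its centroid. Set

$$\varepsilon=\frac1{9(1+\Lambda)},\qquad p_x=\frac{z_x+\varepsilon o}{1+\varepsilon}.$$

We apply Fact 3 to $(K-o)/(1+\varepsilon)$. It follows that the points $p_x$ are covered by $N\le C_1^d\varepsilon^{-(d-1)/2}$ symmetric convex sets whose dilations by 17 lie in $K$. Here $C_1\ge1$ is absolute. One of these sets contains $p_x$ for all $x$ in a set $A\subset H_n$ with $|A|\ge2^n/N$.

Fix $\bar x\in A$, write $p=p_{\bar x}$, and consider the slice

$$F=\{y\in Q:\sigma(y)=p\}.$$

It has size at most $m$. Since $\|p-z_{\bar x}\|_\infty\le\varepsilon$, we have $\psi(p)\le\Lambda\varepsilon\le1/5$. Then (ii) gives

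$$\langle c,\pi(y)\rangle\ge v(c)-1/5\qquad\forall\,y\in F,\ \|c\|_1\le1. \tag{7}$$

Let $x\in A$. The point $9p-8p_x$ lies in the dilated set, and hence in $K$. Therefore $p$ is a convex combination of points of $K$ in which $z_x$ has coefficient at least $\frac8{9(1+\varepsilon)}\ge\frac45$. We can thus write $p=\frac45z_x+\frac15\sigma(y')$, where $y'$ is a convex combination of the points in (i). The point $y=\frac45y^x+\frac15y'$ belongs to $F$, and

$$\pi(y)\le\tfrac45[x]+\tfrac15\mathbf 1. \tag{8}$$

Let $I$ be a largest set shattered by $A$, and let $s=|I|$. If $s\ge2$, we project $\pi(F)$ on the pairs contained in $I$. By (7) and (8), this projection satisfies a) and b) of Theorem 1 with $\tau=4/5$. So $s\le\kappa(\log(m+2))^\kappa$, and this is also true if $s\le1$.

By Fact 2, $|A|\le(n+1)^s\le2^\eta$. Hence $C_1^d\varepsilon^{-(d-1)/2}\ge2^{n-\eta}$. Since $2d/(d-1)\le4$, we obtain (6) with $c_0=C_1^{-4}/9$. □

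**Corollary 1** *Let $2n^2+2n\le m\le2^{n^{o(1)}}$ and $2\le d=o(n)$. The infimum $\Lambda^\star$ of the weights of the exact formulations of size $m$ with $d$ penalized variables satisfies*

$$(d-1)\log\Lambda^\star=(2+o(1))\,n.$$

**Proof.** We have $\eta=o(n)$ and $n/d\to\infty$. The claim follows from Proposition 1 and Theorem 2. □

**Remark** For polynomial size, Proposition 1 and Theorem 2 also show that a polynomially bounded weight is possible exactly when $d=\Omega(n/\log n)$. A bounded weight is possible exactly when $d=\Omega(n)$.

## 4 Penalty Functions for General Integer Variables

In this section we put no bound on the weight or on the range of $\sigma$. Let $D=D_1\times\dots\times D_d$, where each $D_j$ is a finite or infinite set of consecutive integers. We consider terms $\psi$ whose zero set is $D$. An example is the term proposed in [11], which up to an additive constant is

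$$\psi(z)=\sum_{j=1}^d\log\Big(1+\frac{\operatorname{dist}(z_j,D_j)}\varepsilon\Big). \tag{9}$$

Suppose that (2) is exact for such a term. By (ii) and the separation theorem, $\pi(y)\in C_n$ whenever $\sigma(y)\in D$. Together with (i), this gives

$$C_n=\operatorname{conv}\{\pi(y):y\in Q,\ \sigma(y)\in D\}. \tag{10}$$

For $D=Z^d$, equation (10) defines a mixed-integer extended formulation in the sense of [4]. By (5), it can be satisfied with $d=n$ and size $O(n^2)$.

**Theorem 3** *For every $\alpha\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, let each $D_j$ be a set of consecutive integers, and let (10) hold with $Q$ of size $m$. If $d\le(1-\alpha)n$, then $m\ge2^{n^\delta}$.*

*In particular, if $m\le2^{n^{o(1)}}$, then $d\ge(1-o(1))n$.*

The proof has two ingredients. First, we find an integer value of $\sigma$ that is the mean of $\sigma(y^x)$ under a widely spread distribution of $x$. Then we show that this distribution can be bent towards any cut on a small index set without moving that mean.

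For a signed measure $\mu$ on $H_n$, we write $\mu(f)=\sum_x\mu(\{x\})f(x)$. For an index set $S$, we write $x^S=\prod_{i\in S}x_i$.

The first ingredient is a relative of the integer centerpoint theorem (see [2]), and it uses the same parity argument.

**Lemma 1** *For every map $z:H_n\to Z^d$ there is a probability measure $\mu$ on $H_n$ such that $\mu(z)\in Z^d$ and $\mu(\{x\})\le2^{d-n}$ for all $x$.*

**Proof.** Let $W$ be the finite set of integer points in $\operatorname{conv}z(H_n)$. Consider the families $(\mu_w)_{w\in W}$ of nonnegative measures whose sum is the uniform probability measure and which satisfy $\mu_w(z-w)=0$ for all $w$. They form a compact set. This set is nonempty, since we can restrict the uniform measure to the level sets of $z$. Choose a family that minimizes $\sum_w\mu_w(H_n)\|w\|_2^2$.

Suppose that $\mu_w$ and $\mu_{w'}$ are nonzero, where $w\ne w'$ and $w\equiv w'\pmod2$. Remove from each of them a multiple of itself of the same small mass, and add both parts to $\mu_{(w+w')/2}$. The new family is admissible. By strict convexity it has a smaller objective value, a contradiction.

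Hence at most $2^d$ of the measures are nonzero. One of them has mass at least $2^{-d}$, and we normalize it. □

The second ingredient is the main step. Its use of a random index set and of Fourier expansions is inspired by [5].

**Proposition 2** *For every $\alpha\in(0,1)$ there is $\tau\in(0,1]$ such that the following holds for all large $n$. Let $\mu$ be a probability measure on $H_n$ with $\mu(\{x\})\le2^{-\alpha n}$ for all $x$. Let $V$ be a linear space of functions on $H_n$ that contains the constants and has dimension at most $n$. Let $s$ be an integer with $2\le s\le n^{1/10}$.*

*Then there are a set $I$ of $s$ indices, numbers $p_e$ with average $\tau$ over the pairs $e\subset I$, and probability measures $\nu_u$, $u\in\{-1,1\}^I$, such that*

$$\nu_u(f)=\mu(f)\quad\forall f\in V, \tag{11}$$

$$|\nu_u(x^e)-\mu(x^e)-p_eu^e|\le\tau/4\quad\text{for all pairs }e\subset I. \tag{12}$$

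**Proof.** We restrict all functions to the support of $\mu$, and write $\|f\|=\mu(|f|)$.

*Step 1: a set on which $V$ is bounded.* By Auerbach's lemma, $V$ has a basis $(f_i)$ with $\|f_i\|=1$ in which every $f\in V$ has coefficients of modulus at most $\|f\|$. Let $B=\{x:\sum_i|f_i(x)|\le2n\}$. Markov's inequality gives $\mu(B)\ge1/2$. Moreover,

$$|f(x)|\le2n\|f\|\qquad\forall f\in V,\ x\in B. \tag{13}$$

*Step 2: decomposition of $\mu$.* Choose $\beta\in(0,1/2)$ with binary entropy at most $\alpha/2$, and let $t=\lfloor\beta n\rfloor$. Then $\sum_{i<t}\binom ni\le2^{\alpha n/2}$.

We start from the restriction of $\mu$ to $B$ and repeat the following operation while the current measure has mass at least $1/4$. Its support has at least $2^{\alpha n}/4>2^{\alpha n/2}$ points, so by Fact 2 it shatters a set $J$ with $|J|=t$. We choose one point of the support for each sign pattern on $J$. We then subtract the largest multiple of the uniform measure on these $2^t$ points that leaves a nonnegative measure.

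The support shrinks each time, so the process stops. We obtain

$$\sum_k\lambda_k\rho_k\le\mu|_B,\qquad\lambda_k>0,\qquad\tfrac14\le\sum_k\lambda_k\le1. \tag{14}$$

Here $\rho_k$ is the uniform probability measure on a set that projects bijectively onto $\{-1,1\}^{J_k}$, and $|J_k|=t$.

Through this bijection, any function $f$ becomes a function on $\{-1,1\}^{J_k}$. Its Fourier coefficients are $\rho_k(x^Sf)$ for $S\subset J_k$. We define signed measures $\Delta_S$ by

$$\Delta_S(f)=\sum_{k:\,S\subset J_k}\lambda_k\,\rho_k(x^Sf).$$

The triangle inequality in $\ell_2$ and Parseval's identity give

$$\sum_S\Delta_S(f)^2\le1\qquad\text{if }|f|\le1. \tag{15}$$

We also use the hypercontractive inequality $\sum_S3^{-|S|}\hat h(S)^2\le\|h\|_{4/3}^2$, which holds for every function $h$ on a cube with the uniform measure [12, Chapter 9]. Let $f\in V$ with $\|f\|\le1$. By this inequality, Hölder's inequality, (13) and (14),

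$$\Big(\sum_S3^{-|S|}\Delta_S(f)^2\Big)^{1/2}\le\sum_k\lambda_k\,\rho_k(|f|^{4/3})^{3/4}\le\Big(\sum_k\lambda_k\,\rho_k(|f|^{4/3})\Big)^{3/4}\le(2n)^{1/4}. \tag{16}$$

*Step 3: most $\Delta_S$ almost vanish on $V$.* Let $\theta_S$ be the maximum of $\Delta_S(f)$ over $f\in V$ with $\|f\|\le1$, and let $f_S$ attain it. Fix $\ell$, and consider the matrix with entries $\Delta_{S'}(f_S)$, where $|S|=|S'|=\ell$.

Its rank is at most $\dim V\le n$. By (16), the row indexed by $S$ has Euclidean norm at most $3^{\ell/2}(2n)^{1/4}$. The trace of a matrix is at most its Frobenius norm times the square root of its rank. Therefore

$$\sum_{|S|=\ell}\theta_S\le2n^{3/4}\,3^{\ell/2}\binom n\ell^{1/2}. \tag{17}$$

*Step 4: choice of $I$.* Let $I$ be a uniformly random set of $s$ indices. Let $\mathcal S(I)$ be the family of its nonempty subsets of even cardinality. With $e$ ranging over pairs, define

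$$\theta(I)=\sum_{S\in\mathcal S(I)}\theta_S,\qquad\xi(I)=\sum_{e\subset I}\ \sum_{S\in\mathcal S(I),\,S\ne e}|\Delta_S(x^e)|.$$

A given set of $\ell$ indices lies in $I$ with probability $\binom s\ell/\binom n\ell\le(s/n)^\ell$. Since $\binom s\ell\le s^\ell$, we have

$$\binom s\ell\binom n\ell^{-1/2}\le(s^2/n)^{\ell/2}. \tag{18}$$

By (17) and (18), for large $n$,

$$\mathbb E\,\theta(I)\le2n^{3/4}\sum_{\ell=2,4,\dots}(3s^2/n)^{\ell/2}\le12s^2n^{-1/4}.$$

Now fix a pair $e$ and condition on $e\subset I$. Every $S\in\mathcal S(I)$ other than $e$ has $|S\setminus e|\ge1$. There are at most $4\binom{n-2}\ell$ sets $S$ with $|S\setminus e|=\ell$. By (15) and the Cauchy-Schwarz inequality, the sum of $|\Delta_S(x^e)|$ over them is at most $2\binom{n-2}\ell^{1/2}$.

Each of these sets lies in $I$ with conditional probability $\binom{s-2}\ell/\binom{n-2}\ell$. We apply (18) to $s-2$ and $n-2$, and use $(s-2)^2/(n-2)\le s^2/n$. The inner sum in $\xi(I)$ then has conditional mean at most

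$$2\sum_{\ell\ge1}(s^2/n)^{\ell/2}\le4s\,n^{-1/2}.$$

Hence $\mathbb E\,\xi(I)\le2s^3n^{-1/2}$. Since $s\le n^{1/10}$, we conclude that

$$\mathbb E\,[\theta(I)+\xi(I)]\le14n^{-1/20}.$$

Next, let

$$q_e=\Delta_e(x^e)=\sum_{k:\,e\subset J_k}\lambda_k\in[0,1],$$

and let $q(I)$ be the average of $q_e$ over $e\subset I$. By (14), for large $n$,

$$\mathbb E\,q(I)\ge\frac14\cdot\frac{t(t-1)}{n(n-1)}\ge\frac{\beta^2}5.$$

So, for large $n$, we can fix $I$ with $q(I)-n^{1/40}(\theta(I)+\xi(I))\ge\beta^2/6$. Since $q(I)\le1$, this set satisfies

$$q(I)\ge\beta^2/6,\qquad\theta(I)+\xi(I)\le n^{-1/40}. \tag{19}$$

*Step 5: construction of $\nu_u$.* For $u\in\{-1,1\}^I$, let

$$\Delta^u=\sum_{S\in\mathcal S(I)}u^S\Delta_S.$$

Adding $\Delta^u$ to $\mu$ amounts to multiplying each $\rho_k$ in (14) by the function

$$\sum_{S\subset I\cap J_k,\ |S|\text{ even}}u^Sx^S=\frac12\prod_{i\in I\cap J_k}(1+u_ix_i)+\frac12\prod_{i\in I\cap J_k}(1-u_ix_i).$$

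This function is nonnegative, so $\mu+\Delta^u\ge0$.

As a functional on $V$, $\Delta^u$ has norm at most $\theta(I)$. By the Hahn-Banach theorem, there is a function $h_u$ with $|h_u|\le\theta(I)\le1$ and $\Delta^u(f)=\mu(h_uf)$ for all $f\in V$. Set

$$\tau=\beta^2/12,\qquad\zeta=\tau/q(I)\le1/2,\qquad p_e=\zeta q_e,$$

and

$$\nu_u=\mu+\zeta(\Delta^u-h_u\mu)=\zeta(\mu+\Delta^u)+(1-\zeta-\zeta h_u)\mu .$$

The first expression gives (11), and the second gives $\nu_u\ge0$. Since $V$ contains the constants, $\nu_u$ is a probability measure. The numbers $p_e$ have average $\tau$.

Finally, the term $S=e$ contributes $q_eu^e$ to $\Delta^u(x^e)$. By (19),

$$|\nu_u(x^e)-\mu(x^e)-p_eu^e|\le\zeta(\xi(I)+\theta(I))\le n^{-1/40}.$$

This proves (12) for large $n$. All the thresholds on $n$ depend only on $\alpha$. □

**Proof of Theorem 3.** Each $[x]$ is a vertex of $C_n$. So, by (10), there is $y^x\in Q$ with $\pi(y^x)=[x]$ and $z(x):=\sigma(y^x)\in D$.

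Let $\mu$ be given by Lemma 1, so that $\mu(\{x\})\le2^{-\alpha n}$. The integer point $w=\mu(z)$ lies in the convex hull of $D$. Since each $D_j$ consists of consecutive integers, $w\in D$. Hence the slice

$$F=\{y\in Q:\sigma(y)=w\}$$

satisfies $\pi(F)\subset C_n$.

Let $V$ be spanned by the constants and the $d\le n-1$ components of $z$. Let $s$ be the largest power of 2 not exceeding $n^{1/10}$. We apply Proposition 2. By (11), the points $\sum_x\nu_u(\{x\})y^x$ belong to $F$.

Let $P_0\subset C_s$ be the projection of $\pi(F)$ on the pairs contained in $I$. It has size at most $m$. By (12), for every $u$ it contains a point $Y^u$ with

$$|Y^u_e-\mu(x^e)-p_eu^e|\le\tau/4\qquad\forall\,e\subset I. \tag{20}$$

It remains to remove the offsets $\mu(x^e)$ and to make the $p_e$ equal. Identify $I$ with the field of $s$ elements. Let $\phi$ range over the maps $i\mapsto ai+b$ with $a\ne0$. Let $\chi\in\{-1,1\}^I$ range over the rows of a Hadamard matrix of order $s$. The linear maps

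$$(L_{\phi,\chi}Y)_{ij}=\chi_i\chi_j\,Y_{\phi(i)\phi(j)}$$

preserve $C_s$. Let $P$ be the Minkowski average of the $s^2(s-1)$ sets $L_{\phi,\chi}P_0$. It has size at most $s^3m$. It is contained in $C_s$, so it satisfies a) of Theorem 1.

Given $u$, choose in each summand the point $L_{\phi,\chi}Y^{u'}$, where $u'_{\phi(i)}=\chi_iu_i$. By (20), its entry $ij$ is within $\tau/4$ of

$$\chi_i\chi_j\,\mu(x_{\phi(i)}x_{\phi(j)})+p_{\{\phi(i),\phi(j)\}}\,u_iu_j .$$

The first term has average zero over $\chi$. The second has average $\tau u_iu_j$ over $\phi$, because $\{\phi(i),\phi(j)\}$ is uniformly distributed over the pairs. So b) holds as well.

Theorem 1 now gives

$$\tfrac12n^{1/10}\le s\le\kappa\,(\log(s^3m+2))^\kappa,$$

where $\kappa$ depends only on $\alpha$. Hence $m\ge2^{n^\delta}$ for $\delta=1/(20\kappa)$ and all large $n$. □

**Remark** The direct penalization in [11] was proposed especially for domains that are not uniformly distributed. For such domains Theorem 3 fails, and two penalized variables are enough.

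Take the polyhedron of Proposition 1 with a single block of length $n$, and let $M=4^{n+1}$. Set

$$\sigma=(A,\ T+MA),\qquad D_1=\{a\in Z:|a|<2^n\},\qquad D_2=\{a^2+Ma:a\in D_1\}.$$

The points $y^x$ have $\sigma(y^x)\in D_1\times D_2$. For $y\in Q$, let $a\in D_1$ and $a'^2+Ma'\in D_2$ be nearest to the two components of $\sigma(y)$, and let $\varrho$ be the sum of the two distances. Recall that $0\le T\le M/2$.

If $a=a'$, then $T-A^2\le(1+M+2^{n+1})\varrho$. If $a\ne a'$, then $M\le M/2+(M+1)\varrho$, so $\varrho\ge1/3$. In both cases $T-A^2\le3M\varrho$.

Since $\varrho$ is bounded on $Q$ and the logarithm is concave, the term (9) is at least $6M\varrho$ on $Q$ when $\varepsilon$ is small. It is then exact, by (4) and the proof of Proposition 1. Thus one non-uniform domain reduces the number of penalized variables from $(1-o(1))n$ to two. By Theorem 2, the price is a weight of at least $4^{(1-o(1))n}$.
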